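# Stability and Privacy in Diffusion Models: An Optimal Black-Box Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Farghly, Rebeschini, Deligiannidis and Doucet showed that score-stable training makes a diffusion model generalise, and left open its relation to memorisation and privacy. We determine how much data these stronger guarantees cost. We start from any algorithm that learns from $n$ examples and stays accurate when a small fraction of them is deleted. Given $N$ examples, we make it stable in the worst case at the optimal rate $\sqrt n/N$, in any prescribed Hilbert norm. Consequently, $m\gtrsim n$ samples can be generated with $(\varepsilon,\delta)$-differential privacy from $N=\tilde O(\sqrt{mn}/\varepsilon)$ examples, whatever the dimension and architecture. Ensembling requires order $n\sqrt m/\varepsilon$, and we prove that $\sqrt{mn}/\varepsilon$ is necessary. Retraining on the generated samples makes the model itself private. Every robustly learnable class of distributions is therefore privately learnable, with an overhead of $O(\log(n/\delta)/\varepsilon)$ at constant accuracy, which is optimal for small $\delta$. For mixtures of $K$ unrestricted Gaussians in $\mathbb R^d$, this gives a private sample complexity nearly linear in $Kd^2$.

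## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) learn a distribution $\nu$ on $\mathbb R^d$ by reversing the noising process

$$dX_t=-X_t\,dt+\sqrt2\,dW_t,\qquad X_0\sim\nu .$$

Writing $p_t$ for the law of $X_t$, training seeks a function $s$ with small score matching loss

$$\ell_{\rm sm}(s)=\int\mathbb E\|s(X_t,t)-\nabla\log p_t(X_t)\|^2\,\tau(dt).$$

Exact minimisation of the empirical loss produces a model that copies its training set (Pidstrigach, 2022). Trained models can also be made to reveal individual examples (Carlini et al., 2023).

Farghly et al. (2025) approach this problem through *score stability*, the mean change in the learned score when one example is resampled. They prove that it bounds the expected generalisation gap, and estimate it for several algorithms. Their estimates involve factors exponential in the intrinsic dimension or in the inverse gradient noise, or factors that grow with training time. They name memorisation and privacy as open directions. Two questions follow. Is stability available whenever accurate learning is possible? How much data does it take to make stability strong enough that no example can be extracted?

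The difficulty is that privacy must protect every example in every dataset. Suppose that a model can be learned from $n$ examples and that $N$ are available. Averaging over random subsamples gives a *typical* example an influence of order $\sqrt n/N$ (Soloff et al., 2024). The *worst* example can still have influence $n/N$. Discarding influential examples is no immediate remedy, since the choice of what to discard may itself be unstable. We close this gap of $\sqrt n$.

### 1.1 Our contributions

Our hypothesis is *resilience*: the base algorithm stays accurate when a small fraction of its data is deleted. This follows from high-confidence guarantees of the usual form.

**Uniform stability.** Any resilient algorithm with values in a Hilbert space can be given worst-case sensitivity of order $\sqrt n/N$ without losing accuracy (Theorem 3). For score matching this is a converse to the stability framework (Corollary 5).

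**Privacy from the sampler.** With this form of stability, the noise already present in a stochastic sampler makes the generated batch differentially private (Theorem 6).

**Private generation in any dimension.** A second mechanism removes all dependence on the size of the scores. It produces $m$ private samples from $\tilde O(\sqrt{mn}/\varepsilon)$ examples (Theorem 7). This is optimal for diffusion models up to a logarithmic factor (Proposition 9).

**Private models.** Every resiliently learnable class of distributions is privately learnable with nearly the same sample complexity (Theorem 11). The overhead is optimal at constant accuracy (Proposition 12). No parametrisation, finite cover or bounded support is required.

These results concern sample complexity. The constructions run the base algorithm on exponentially many subsamples and are not computationally efficient.

### 1.2 Related works

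Private diffusion models are usually trained with noisy gradients (Dockhorn et al., 2023). Gao et al. (2026) study private score estimation, and Cheng et al. (2026) certify privacy at sampling time for a clipped empirical denoiser. Cheu and Nayak (2025) study private generation of many samples from discrete and Gaussian laws. For arbitrary learners, the standard tool is subsample-and-aggregate (Nissim et al., 2007; Papernot et al., 2017), which costs $n\sqrt m/\varepsilon$ examples for $m$ queries. Cohen et al. (2023) adapt it to generation through coordinated sampling, an idea that we use in Section 5.

Hopkins et al. (2023) and Asi et al. (2023) turn robust estimators into private ones, at a cost governed by volumes in a parameter space. Private hypothesis selection needs a finite or locally finite cover (Bun et al., 2019). Afzali et al. (2024) handle unrestricted Gaussian mixtures with a quadratic loss, which Ashtiani et al. (2024) reduce. Some hypothesis is needed for a general reduction, since learnability at a fixed accuracy does not imply private learnability at that accuracy (Bun et al., 2024).

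Theorem 3 combines two known ideas. Nested minima and maxima over subsamples were used to privatise scalar statistics by Fang et al. (2022) and Linder et al. (2025). Passing from scalars to vectors through Gaussian directions underlies the Lipschitz extension theorem of Johnson and Lindenstrauss (1984) and the use of the Steiner point by Bubeck et al. (2020). To our knowledge, the dimension-free sensitivity bound and its consequences are new. The term resilience is borrowed from Steinhardt et al. (2018).

## 2 Background

### 2.1 Score matching, stability and privacy

We have $X_t=\mu_tX_0+\sigma_t\xi$ in law, where $\mu_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$ and $\xi$ is standard Gaussian. A *score matching algorithm* $A_{\rm sm}$ maps finite samples to score functions. An *estimator* maps finite samples to probability measures; a score matching algorithm followed by a sampler is an example. Base algorithms are taken to be deterministic and measurable.

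Two datasets are *adjacent* if they differ in one entry. Let $S^i$ be $S$ with its $i$th entry replaced by an independent $\tilde x\sim\nu$. In the terminology of Farghly et al. (2025), $A_{\rm sm}$ is score stable with constant $\varepsilon_{\rm stab}$ if, for every $i$,

$$\mathbb E\int\big\|\big(A_{\rm sm}(S)-A_{\rm sm}(S^i)\big)(\mu_t\tilde x+\sigma_t\xi,t)\big\|^2\,\tau(dt)\le\varepsilon_{\rm stab}^2 .$$

They show that the square roots of the expected training and test denoising losses then differ by at most $\varepsilon_{\rm stab}$.

**Definition 1.** A randomised algorithm $M$ is *$(\varepsilon,\delta)$-private* if $\mathbb P(M(S)\in E)\le e^\varepsilon\,\mathbb P(M(S')\in E)+\delta$ for all adjacent $S,S'$ and all events $E$.

Privacy rules out memorisation. Let $Y$ be any point computed from the output of $M$. Resampling $x_i$ in the input makes $Y$ independent of $x_i$, so for every $\varrho>0$,

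$$\mathbb P\Big(\min_{i\le N}\|Y-x_i\|\le\varrho\Big)\le N\Big(e^\varepsilon\sup_y\nu\{x:\|x-y\|\le\varrho\}+\delta\Big).\tag{1}$$

Apart from $e^\varepsilon$ and $\delta$, this is the union bound for a fresh draw from $\nu$.

### 2.2 Resilience

For $U\subseteq[n]$, let $S_U$ be the subsample of $S$ indexed by $U$.

**Definition 2.** An estimator $A$ is *$(n,\eta,\alpha)$-resilient* for the data law $\nu$ and target $p$ if, with probability at least $0.99$ over $S\sim\nu^{\otimes n}$,

$$\mathrm{TV}(A(S_U),p)\le\alpha\qquad\text{for all }U\text{ with }|U|\ge(1-\eta)n .$$

The target may be $\nu$, or the law $p_{t_*}$ at an early stopping time $t_*$. There are at most $(e/\eta)^{\eta n}$ such sets $U$. Suppose that at every sample size and for every $\beta$, with probability at least $1-\beta$,

$$\mathrm{TV}(A(S),p)^2\lesssim\frac{v+\log(1/\beta)}{|S|}.\tag{2}$$

A union bound then gives resilience with $\alpha^2\lesssim v/n+\eta\log(e/\eta)$.

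### 2.3 Other notation

Throughout, $\eta\in(0,1/2]$, $\eta n\ge5$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/10]$. We set

$$r=\lfloor\eta n/5\rfloor\ge\eta n/10,\qquad\Lambda=\log(en/r)\le\log(10e/\eta).$$

A dataset of size $N=kn$ is split into $k$ consecutive *blocks* of size $n$. The weighting $\tau$ is a finite measure. The symbols $\lesssim$ and $\asymp$ hide absolute constants, and $\tilde O$ also hides logarithms.

## 3 Resilience and uniform stability

The following theorem is the basis of all our upper bounds.

**Theorem 3.** Let $A$ map finite samples into the ball of radius $B$ about the origin of a Hilbert space, and let $\rho>0$. There is a deterministic map $\tilde A$ on samples of size $n$ with the following properties.

1. For all adjacent $S,S'$,
$$\|\tilde A(S)-\tilde A(S')\|\le16\rho\sqrt{\Lambda/r}+B/r .$$
2. $\tilde A(S)=\chi(S)c(S)$, where $\chi(S)\in[0,1]$ and $c(S)$ is a convex combination of the vectors $A(S_U)$ with $|U|=n-2r$.
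3. $\chi(S)=1$ whenever the vectors $A(S_U)$ with $|U|\ge n-5r$ lie in a common ball of radius $\rho$.

The construction evaluates $A$ only on subsamples of $S$, and it commutes with linear isometries.

Property 1 holds for every dataset and does not involve the dimension. By properties 2 and 3, any convex accuracy guarantee shared by the subsamples passes to $\tilde A(S)$.

To apply this to scores we use a boundedness condition similar to that of Farghly et al. (2025).

**Assumption 4.** There are a data-independent function $s_0$ and constants $B_t$ such that the true score and every output $s$ of $A_{\rm sm}$ satisfy $\sup_y\|s(y,t)-s_0(y,t)\|\le B_t$. We write $B^2=\int B_t^2\,\tau(dt)$.

If the data and the denoisers lie in the ball of radius $R$, this holds with $s_0=-y/\sigma_t^2$ and $B_t=\mu_tR/\sigma_t^2$. Define the *resilient risk*

$$\mathcal R=\int\mathbb E_{S\sim\nu^{\otimes n}}\max_{|U|\ge(1-\eta)n}\big\|A_{\rm sm}(S_U)(\cdot,t)-\nabla\log p_t\big\|_{L^2(p_t)}^2\,\tau(dt).$$

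**Corollary 5.** Let Assumption 4 hold. Fix any probability measures $\omega_t$ and put $\|s\|_\omega^2=\iint\|s(y,t)\|^2\,\omega_t(dy)\,\tau(dt)$. There is a score matching algorithm $S\mapsto\bar s_S$ on $N=kn$ examples such that

$$\mathbb E\,\ell_{\rm sm}(\bar s_S)\le\mathcal R,\qquad\varepsilon_{\rm stab}\le\frac{2Bn}{N},\qquad\sup_{S,S'\ \rm adjacent}\|\bar s_S-\bar s_{S'}\|_\omega\lesssim B\sqrt{\frac{\Lambda}{\eta}}\,\frac{\sqrt n}{N}.$$

Ordinary ensembling already gives the first two bounds. The third is the new one, and it determines how many samples can be released.

**Proof summary.** Fix a direction $g$. One player deletes $j$ examples, and a second then chooses a subsample $U$ of the remainder. They respectively minimise and maximise $\langle g,A(S_U)\rangle$. Replacing an example shifts the sequence of game values by at most one index $j$, so their average over $j<r$ moves by at most their range divided by $r$. For Gaussian $g$ the range is of order $\rho\sqrt{r\Lambda}$, because there are only $e^{O(r\Lambda)}$ subsamples. We output the expected gradient of this average in $g$, and Gaussian integration by parts transfers the scalar bound to the vector. The full proof is in Appendix A.

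## 4 Stochastic sampling and privacy

Fix times $t_0>\dots>t_J=t_*>0$ and put $h_l=t_l-t_{l+1}$. Consider the sampler

$$Y_{l+1}=\mu_{h_l}^{-1}\big(Y_l+\sigma_{h_l}^2\,s(Y_l,t_l)\big)+c_l\xi_l,\qquad Y_0\sim\mathcal N(0,I),\tag{3}$$

with $c_l>0$. This includes the scheme studied by Farghly et al. (2025). Take $\tau=\sum_{l<J}w_l\delta_{t_l}$, where $w_l=\sigma_{h_l}^4/(\mu_{h_l}c_l)^2$. Let $\Delta_{\rm disc}$ be the KL divergence of the law of $(X_{t_0},\dots,X_{t_J})$ from the path law of (3) run with the true score. It accounts for initialisation and discretisation.

The *stabilised sampler* runs $m$ particles together. At step $l$, a subsample $V$ determines the vector

$$\Big(\big(A_{\rm sm}(V)-s_0\big)(Y_l^j,t_l)\Big)_{j\le m}\in(\mathbb R^d)^m .$$

Apply Theorem 3 to this map on each block, with both radii equal to $B_{t_l}\sqrt m$. Average over the blocks, add back $s_0$, and use the result as the $m$ score values in (3).

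**Theorem 6.** Let Assumption 4 hold. For every $\delta$, the collection of all $m$ trajectories is $\big(\gamma^2/2+\gamma\sqrt{2\log(1/\delta)},\delta\big)$-private, where

$$\gamma=\frac{17B}{k}\sqrt{\frac{m\Lambda}{r}}\asymp B\sqrt{\frac\Lambda\eta}\,\frac{\sqrt{mn}}{N}.$$

The joint law $Q_S$ of the $m$ outputs satisfies

$$\frac1m\,\mathbb E\,\mathrm{KL}\big(p_{t_*}^{\otimes m}\,\big\|\,Q_S\big)\le\Delta_{\rm disc}+\mathcal R+\frac{4B^2r\Lambda}{m}.$$

No noise is added beyond that of the sampler. For a plain ensemble the same argument gives $\gamma=2B\sqrt m/k$, so stabilisation multiplies the number of releasable samples by order $\eta n/\Lambda$. However, $B$ can grow with the dimension and as $t_*\to0$. The next section removes it.

## 5 Private generation in arbitrary dimension

We now treat training and sampling together as a single estimator. Assumption 4 is no longer needed.

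**Theorem 7.** Let $A$ be any estimator. Let $\alpha\le1/10$, $r\alpha\ge10$ and $m\alpha\ge10r\Lambda$. There is an $(\varepsilon,\delta)$-private algorithm that uses

$$N\lesssim\sqrt{\frac{\alpha\Lambda}{\eta}}\;\frac{\sqrt{mn}\,\log(m/\delta)}{\varepsilon}$$

examples and returns a multiset of $m$ points. Whenever $A$ is $(n,\eta,\alpha)$-resilient for $\nu$ and $p$, the output can be coupled with $m$ independent draws from $p$ so that, with probability at least $0.9$, the two multisets share at least $(1-41\alpha)m$ points.

Thus the private samples inherit the error level of the base model, up to a constant factor.

**Proof summary.** We represent a density by the points of a Poisson process that lie under its graph. This embeds distributions in a Hilbert space where squared distance is about $2m$ times total variation. Theorem 3 gives a stable vote on each point, and we release the points whose noisy vote passes a threshold. The points under the graph of $p$ form an exact Poisson sample from $p$, and the vote recovers most of them. See Appendix C.

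The theorem applies even to the model built from the memorising empirical score. Let $\hat p_t$ be the law of the forward process started from the empirical measure.

**Lemma 8.** Suppose that the support of $\nu$ is covered by $K$ balls of radius $\sigma_{t_*}/\mu_{t_*}$. If $n\ge3\cdot10^4K/\alpha^2$, then $S\mapsto\hat p_{t_*}$ is $(n,\alpha/2,\alpha)$-resilient for $\nu$ and $p_{t_*}$.

Under the manifold hypothesis, $K$ is governed by the intrinsic geometry. Private generation is then possible with no dependence on the ambient dimension or on the location of the manifold. The same example shows that our rate is sharp.

**Proposition 9.** There are absolute constants $\alpha_0,C>0$ with the following property. For all $n\ge C$ and $m\ge Cn$, there is a class of data laws on which $S\mapsto\hat p_{t_*}$ is $(n,\alpha_0/2,\alpha_0)$-resilient for the target $p_{t_*}$. If $\delta\le\varepsilon/\sqrt m$, every $(\varepsilon,\delta)$-private algorithm that meets the conclusion of Theorem 7 on this class needs

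$$N\gtrsim\sqrt{mn}/\varepsilon .$$

In particular, the exponent of $r$ in Theorem 3 cannot be improved.

## 6 Private diffusion models

To release a model, and hence unlimited samples, we fit it to the private data of Theorem 7. For this the target must be learnable from its own samples.

**Assumption 10.** There are $\kappa\ge1$ and a non-increasing function $n(\eta)\ge100\eta^{-2}$ with the following property. For every $\eta\le1/2$ and $n\ge n(\eta)$, some permutation-invariant estimator is $(n,\eta,\kappa\eta)$-resilient for every $\nu\in\mathcal P$, with target $\nu$.

This is the usual form of learnability under adversarial contamination, except that the adversary may only delete.

**Theorem 11.** Let $\mathcal P$ be any class of probability measures on $\mathbb R^d$ satisfying Assumption 10. Let $a\in(0,1/2]$ and put $n=\lceil n(a/(250\kappa^2))\rceil$. There is an $(\varepsilon,\delta)$-private estimator $\hat q$ that uses

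$$N\lesssim\sqrt\kappa\,\log(\kappa/a)\;\frac{n\log(n/\delta)}{\varepsilon}$$

examples and satisfies $\mathbb P(\mathrm{TV}(\hat q,\nu)\le a)\ge0.89$ for every $\nu\in\mathcal P$.

The scores of the forward process started from $\hat q$ define a private diffusion model. Bound (1) holds for every sampler applied to it, including the probability flow ODE, and for every attack with full access to the scores.

The proof uses resilience at only two values of $\eta$. It therefore also applies to a permutation-invariant estimator satisfying (2) with $p=\nu$ and $v\geq1$, and gives $N\le v\,\mathrm{poly}(1/a)\log(v/\delta)/\varepsilon$.

A standard group privacy argument shows that the overhead is necessary.

**Proposition 12.** The class of laws on $\mathbb R$ with at most $K$ atoms satisfies Assumption 10 with $\kappa=2$ and $n(\eta)\lesssim K/\eta^2$. Every $(\varepsilon,\delta)$-private estimator with error at most $1/4$ and confidence $2/3$ on this class needs

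$$N\ge\frac{K}{6\varepsilon}\log\Big(1+\frac{\varepsilon}{6\delta}\Big).$$

For $\delta\le(\varepsilon/(6K))^2$ this matches Theorem 11 up to an absolute constant.

We give two applications. The *Yatracos class* of a family of densities consists of the sets $\{q>q'\}$ with $q,q'$ in the family.

**Corollary 13.** The following classes are $(\varepsilon,\delta)$-privately learnable to total variation error $a$.

1. Any family of densities whose Yatracos class has VC dimension $v\geq1$, with $N=\tilde O(v/(a^2\varepsilon))$.
2. Mixtures of $K$ Gaussians on $\mathbb R^d$ with arbitrary weights, means and positive definite covariances, with $N=\tilde O(Kd^2/(a^2\varepsilon))$.

The first statement contrasts with classification, where finite VC dimension does not suffice for privacy (Alon et al., 2019).

For constant $\varepsilon$, the second matches the non-private lower bound of Ashtiani et al. (2020) up to logarithms, for all $K$ and $d$. The best earlier bound that we know of has order $Kd^2+K^{1.5}d^{1.75}+K^2d$ at constant accuracy and privacy (Ashtiani et al., 2024). Its $Kd^2$ term has a better joint dependence on $a$ and $\varepsilon$ than ours.

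## 7 Conclusion and Future Work

A model that tolerates the deletion of a small fraction of its data can be made uniformly stable at rate $\sqrt n/N$. This gives private generation at the optimal cost $\sqrt{mn}$, and private models at nearly the cost of robust ones.

The main open problem is computational: for which training algorithms can the map of Theorem 3 be approximated efficiently? It also remains to find the best joint dependence on $a$ and $\varepsilon$ in Theorem 11.

## References

- M. Afzali, H. Ashtiani, C. Liaw. Mixtures of Gaussians are privately learnable with a polynomial number of samples. *ALT*, 2024.
- N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
- O. Angel, Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.
- H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 2020.
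- H. Ashtiani, M. Majid, S. Narayanan. Sample-efficient private learning of mixtures of Gaussians. *NeurIPS*, 2024.
- H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. *ICML*, 2023.
- S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
- M. Bun, G. Kamath, A. Mouzakis, V. Singhal. Not all learnable distribution classes are privately learnable. *ALT*, 2024.
- M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. *NeurIPS*, 2019.
- M. Bun, T. Steinke, J. Ullman. Make up your mind: the price of online queries in differential privacy. *SODA*, 2017.
- N. Carlini et al. Extracting training data from diffusion models. *USENIX Security*, 2023.
- W. Cheng, D. Kim, M. Park. Privacy accounting for empirical denoisers. arXiv:2610.27710, 2026.
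- A. Cheu, D. Nayak. Differentially private multi-sampling from distributions. *ALT*, 2025.
- E. Cohen et al. Hot PATE: private aggregation of distributions for diverse tasks. arXiv:2312.02132, 2023.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- T. Dockhorn, T. Cao, A. Vahdat, K. Kreis. Differentially private diffusion models. *TMLR*, 2023.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
- J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. *CCS*, 2022.
- T. Farghly, P. Rebeschini, G. Deligiannidis, A. Doucet. Implicit regularisation in diffusion models: an algorithm-dependent generalisation analysis. arXiv:2507.03756, 2025.
- M. Gao, E. K. H. Hung, Y. Wu, Y. Yu. Differentially private score estimation with applications to score-based generative models. arXiv:2611.25536, 2026.
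- S. Gopi et al. Differentially private set union. *ICML*, 2020.
- J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.
- S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023.
- W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26, 1984.
- E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. *STOC*, 2025.
- K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
- N. Papernot et al. Semi-supervised knowledge transfer for deep learning from private training data. *ICLR*, 2017.
- J. Pidstrigach. Score-based generative models detect manifolds. *NeurIPS*, 2022.
- J. Soloff, R. F. Barber, R. Willett. Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511, 2024.
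- Y. Song et al. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

## A Proofs for uniform stability

### A.1 Proof of Theorem 3

**Coherent subsamples.** Call $U\subseteq[n]$ *coherent* for $S$ if

$$\|A(S_V)-A(S_W)\|\le2\rho\qquad\text{for all }V,W\subseteq U\text{ with }|V|,|W|\ge n-5r .$$

Coherence depends only on $S_U$ and passes to subsets. Let $b(S)$ be $n$ minus the largest size of a coherent set, and put

$$\chi(S)=(1-b(S)/r)_+ .$$

Removing the index at which adjacent datasets differ shows that $|b(S)-b(S')|\le1$. Under the hypothesis of property 3, $[n]$ is coherent, so $\chi(S)=1$.

**The construction.** If $b(S)>r$, set $\tilde A(S)=0$. Otherwise, let $\mathcal U(S)$ be the family of coherent sets of size $n-2r$. Every $I$ with $|I|\ge n-r$ contains a member of $\mathcal U(S)$, since it meets a largest coherent set in at least $n-2r$ indices.

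Let $E$ be a finite-dimensional subspace containing the vectors $A(S_U)$, $U\in\mathcal U(S)$. For $g\in E$ and $0\le j<r$, define

$$H_j^S(g)=\min_{|I|=n-j}\ \max_{U\in\mathcal U(S),\,U\subseteq I}\langle g,A(S_U)\rangle,\qquad h^S(g)=\frac1r\sum_{j=0}^{r-1}H_j^S(g).$$

Each $H_j^S$ is Lipschitz. Away from finitely many hyperplanes, it agrees locally with one of the linear functions $\langle\cdot,A(S_U)\rangle$. For a standard Gaussian $G$ on $E$, set

$$c(S)=\mathbb E\,\nabla h^S(G)=\mathbb E\big[G\,h^S(G)\big],\qquad\tilde A(S)=\chi(S)c(S).\tag{4}$$

The second equality is Gaussian integration by parts. The first expression proves property 2. Since $h^S$ depends only on the projection of $g$ onto the span of the $A(S_U)$, the vector $c(S)$ does not depend on $E$. The construction commutes with isometries.

**Interlacing.** Let $S,S'$ differ at index $i$. If $b(S)$ or $b(S')$ exceeds $r$, both are at least $r$ and both outputs vanish. Assume that both are at most $r$, and use a common subspace $E$. We claim that

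$$H_{j+1}^{S'}\le H_j^S\qquad(0\le j\le r-2).\tag{5}$$

Fix $g$ and take $I$ attaining $H_j^S(g)$. Choose $I'\subseteq I\setminus\{i\}$ of size $n-j-1$. The datasets agree on $I'$, so the inner maximum over $I'$ is the same for both. It is at most the inner maximum over $I$ for $S$, which proves (5).

Summing (5) gives $r(h^{S'}-h^S)\le H_0^{S'}-H_{r-1}^S$. Let $F$ be the set of all vectors $A(S_U)$ with $U\in\mathcal U(S)$ and $A(S'_U)$ with $U\in\mathcal U(S')$. By symmetry,

$$|h^S(g)-h^{S'}(g)|\le\frac1r\max_{f,f'\in F}\langle g,f-f'\rangle .\tag{6}$$

**The Gaussian range.** Take two members of $F$, indexed by $U$ and $U'$. The set $W=(U\cap U')\setminus\{i\}$ has size at least $n-4r-1\ge n-5r$. By coherence, both members lie within $2\rho$ of $A(S_W)=A(S'_W)$. Hence $F$ has diameter at most $4\rho$. Also $|F|\le2\binom n{2r}\le 2(en/2r)^{2r}$.

A centred Gaussian $Z$ of variance at most $D^2$ satisfies $\mathbb Ee^{Z^2/(4D^2)}\le\sqrt2$. Jensen's inequality therefore gives

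$$\mathbb E\max_{f,f'\in F}\langle G,f-f'\rangle^2\le4(4\rho)^2\log(\sqrt2\,|F|^2)\le256\rho^2r\Lambda .$$

For a unit vector $u\in E$, equations (4) and (6) and Cauchy–Schwarz yield

$$\langle u,c(S)-c(S')\rangle=\mathbb E\big[\langle u,G\rangle\,(h^S-h^{S'})(G)\big]\le16\rho\sqrt{\Lambda/r}.$$

Finally, $\|c(S')\|\le B$ and $|\chi(S)-\chi(S')|\le1/r$. This proves property 1. ∎

### A.2 Proof of Corollary 5

Apply Theorem 3 to $A_{\rm sm}-s_0$ in the norm $\|\cdot\|_\omega$, with $\rho=B$. Then $\chi\equiv1$. On each block, use the resulting convex weights to combine the score functions, and let $\bar s_S$ be the average over the blocks.

Convexity of $\ell_{\rm sm}$ gives the first bound. Replacing an example affects only one block. It therefore changes $\bar s_S(\cdot,t)$ by at most $2B_t/k$ pointwise, and changes $\bar s_S$ by at most $17B\sqrt{\Lambda/r}/k$ in $\|\cdot\|_\omega$. Substituting $k=N/n$ and $r\ge\eta n/10$ gives the other two bounds. ∎

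## B Proof for the stabilised sampler

We prove Theorem 6.

**Privacy.** Given the current particles, step $l$ is a Gaussian mechanism. By Theorem 3, the ratio of its sensitivity to its noise level is at most

$$\gamma_l=\sqrt{w_l}\;\frac{17B_{t_l}}{k}\sqrt{\frac{m\Lambda}{r}} .$$

An adaptive composition of such mechanisms is at least as private as one Gaussian mechanism with ratio $(\sum_l\gamma_l^2)^{1/2}=\gamma$ (Dong et al., 2022). The privacy loss of that mechanism has law $\mathcal N(\gamma^2/2,\gamma^2)$, and the Gaussian tail bound gives the stated parameters.

**Accuracy.** By Tweedie's formula,

$$\mathbb E[X_{t_{l+1}}\mid X_{t_l}=y]=\mu_{h_l}^{-1}\big(y+\sigma_{h_l}^2\nabla\log p_{t_l}(y)\big).$$

For a law $P$ with mean $u$,

$$\mathrm{KL}(P\|\mathcal N(u',c^2I))=\mathrm{KL}(P\|\mathcal N(u,c^2I))+\frac{\|u-u'\|^2}{2c^2}.$$

Let $v_l(\mathbf y)$ be the vector of score values used at configuration $\mathbf y$, and let $v_l^*(\mathbf y)$ be the vector of true scores. The chain rule and data processing give

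$$\mathrm{KL}(p_{t_*}^{\otimes m}\|Q_S)\le m\Delta_{\rm disc}+\frac12\sum_lw_l\,\mathbb E_{\mathbf X\sim p_{t_l}^{\otimes m}}\|v_l(\mathbf X)-v_l^*(\mathbf X)\|^2 .\tag{7}$$

By convexity, the squared norm is at most the average over blocks of $\max_{|U|=n-2r}\sum_jZ_{U,j}$. Here $Z_{U,j}$ is the squared error at $X^j$ of the score trained on subsample $U$ of the block.

Given the data, the variables $Z_{U,1},\dots,Z_{U,m}$ are i.i.d. and lie in $[0,b]$, where $b=4B_{t_l}^2$. Hence $\mathbb Ee^{Z_{U,j}/b}\le\exp((e-1)\mathbb EZ_{U,j}/b)$. There are at most $e^{2r\Lambda}$ sets $U$, so Jensen's inequality gives

$$\mathbb E\max_U\sum_jZ_{U,j}\le2m\max_U\mathbb EZ_{U,1}+8B_{t_l}^2r\Lambda .$$

Substitute this into (7) and average over the data. ∎

## C Proofs for private generation

### C.1 Proof of Theorem 7

We use the Poisson coupling of distributions (see Angel and Spinka, 2019) and a noisy threshold of the kind used for private set union (Gopi et al., 2020). Put

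$$L=\log(128m/\delta),\qquad k=\Big\lceil\frac{296L}{\varepsilon}\sqrt{\frac{m\alpha\Lambda}{r}}\Big\rceil .$$

Then $N=kn$ satisfies the stated bound.

**The algorithm.**

1. Let $\mathcal Q$ be the finite set of outputs of $A$ on subsamples of the blocks. Choose a finite measure $\lambda$ dominating $\mathcal Q$, and identify measures with their densities. Draw a Poisson process $\Pi$ on $\mathbb R^d\times(0,\infty)$ with intensity $m\,\lambda(dy)\,du$.
2. Define $\phi(q)\in\ell^2(\Pi)$ by $\phi(q)_{(y,u)}=\mathbf 1\{u\le q(y)\}$. Let $\phi_0(q)=\phi(q)$ if $\|\phi(q)\|_1\le2m$, and $\phi_0(q)=0$ otherwise.
3. On each block, apply Theorem 3 to $\phi_0\circ A$ with $B=\sqrt{2m}$ and $\rho=\sqrt{5m\alpha}$. Call the results $v^1,\dots,v^k$, and let $v$ be their average.
4. With independent standard Gaussians $\xi_z$, keep $z\in\Pi$ if $v_z\ge1/4$ and $v_z+\xi_z/\sqrt{32L}\ge1/2$.
5. Return the multiset of $y$-coordinates of the kept points, trimmed or padded to size $m$ by a fixed rule.

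The law of the output does not depend on $\lambda$. Indeed, for nonempty $F\subseteq\mathcal Q$, consider the points lying under exactly the densities in $F$. Their $y$-coordinates form independent Poisson processes with intensity measures

$$m\Big(\min_{q\in F}q-\max_{q\in\mathcal Q\setminus F}q\Big)_+\lambda,$$

where an empty maximum is zero. These measures do not depend on $\lambda$. Since Theorem 3 commutes with relabelling coordinates, the algorithm uses nothing else about $\Pi$. We may therefore enlarge $\lambda$ in the analysis.

**Privacy.** Fix adjacent datasets, choose one $\lambda$ for both, and condition on $\Pi$. Their vote vectors $v,v'$ have entries in $[0,1]$ and $\ell^1$ norms at most $2m$. By Theorem 3 and $r\alpha\ge10$,

$$\|v-v'\|_2\le\frac1k\Big(16\sqrt{\frac{5m\alpha\Lambda}{r}}+\frac{\sqrt{2m}}r\Big)\le\frac{37}{k}\sqrt{\frac{m\alpha\Lambda}{r}}\le\frac{\varepsilon}{8L}.$$

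The set $T=\{z:\max(v_z,v_z')\ge1/4\}$ has at most $16m$ elements. Consider the auxiliary rule that keeps each $z\in T$ whose noisy vote is at least $1/2$.

Gaussian noise of standard deviation greater than $\Delta\sqrt{2\log(2.5/\delta)}/\varepsilon$ makes vectors at distance $\Delta$ satisfy the $(\varepsilon,\delta/2)$-privacy inequality (Dwork and Roth, 2014, Theorem A.1). Our noise level $1/\sqrt{32L}$ meets this condition, so the auxiliary rule satisfies that inequality for $v$ and $v'$.

On either dataset, the actual and auxiliary rules differ only if a noise term on $T$ exceeds $1/4$. This has probability at most $16me^{-L}=\delta/8$. The actual rule therefore satisfies the privacy inequality with additive term $\delta/2+(1+e)\delta/8\le\delta$. Step 5 and averaging over $\Pi$ preserve it.

**Accuracy.** Let $\lambda$ also dominate $p$, and put $\theta=\phi(p)$. The $y$-coordinates of the points with $\theta_z=1$ form a Poisson sample from $p$ of mean size $m$, independent of the data. By Chebyshev's inequality, its size differs from $m$ by more than $\alpha m$ with probability at most $1/(m\alpha^2)\le0.01$.

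Call a block *good* if $\|\phi(A(S_U))-\theta\|_1\le5m\alpha$ for all of its subsamples with $|U|\ge n-5r$. Condition on the data, and suppose that the block satisfies the event of Definition 2. Each such distance is then Poisson with mean at most $2m\alpha$. It exceeds $5m\alpha$ with probability at most

$$\exp\big(2(e-1)m\alpha-5m\alpha\big)\le e^{-3m\alpha/2}.$$

There are at most $e^{5r\Lambda}\le e^{m\alpha/2}$ subsamples. A block is thus bad with probability at most $0.01+e^{-m\alpha}$. By Markov's inequality, more than $k/8$ blocks are bad with probability at most $0.081$.

At most $8m$ points have $v_z\ge1/4$. One of them receives noise below $-1/4$ with probability at most $\delta/16$.

With probability at least $0.9$, none of these three failures occurs. On a good block the relevant vectors then have $\ell^1$ norm at most $(1+6\alpha)m\le2m$, so they are not truncated. They have entries in $\{0,1\}$, so they lie within $\rho$ of $\theta$ in $\ell^2$. Properties 2 and 3 of Theorem 3 give $\|v^b-\theta\|_1\le5m\alpha$ for every good block $b$.

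Suppose that $z$ is kept although $\theta_z=0$, or dropped although $\theta_z=1$. Then $|v_z-\theta_z|\ge1/4$. The bad blocks account for at most $1/8$ of this, so

$$\frac1k\sum_{b\ \rm good}|v_z^b-\theta_z|\ge\frac18 .$$

Summing over $z$ shows that there are at most $40m\alpha$ such points.

Turn the Poisson sample into $m$ independent draws from $p$ by adding fresh draws or deleting uniformly chosen points. Its symmetric difference with the kept multiset is then at most $41m\alpha$. After step 5, at most $41m\alpha$ of these draws are missing from the output. ∎

### C.2 Proof of Lemma 8

Let $\varphi_x$ be the density of $\mathcal N(\mu_{t_*}x,\sigma_{t_*}^2I)$. Let $z_1,\dots,z_K$ be the centres of the balls, and put $g=K^{-1}\sum_j\varphi_{z_j}$. For $x$ in the $j$th ball,

$$\int\frac{\varphi_x^2}{g}\le K\int\frac{\varphi_x^2}{\varphi_{z_j}}=K\exp\big(\mu_{t_*}^2\|x-z_j\|^2/\sigma_{t_*}^2\big)\le eK .$$

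By Cauchy–Schwarz,

$$\mathbb E\|\hat p_{t_*}-p_{t_*}\|_1\le\Big(\mathbb E\int\frac{(\hat p_{t_*}-p_{t_*})^2}{g}\Big)^{1/2}\le\sqrt{eK/n}.$$

With probability at least $0.99$, the total variation error is therefore at most $50\sqrt{eK/n}\le\alpha/2$. Deleting a fraction $\alpha/2$ of the sample moves $\hat p_{t_*}$ by at most $\alpha/2$. ∎

### C.3 Proof of Proposition 9

We use the fingerprinting method (see Bun et al., 2017). Rescale so that noising adds a standard Gaussian. Put $K=\lfloor n/C\rfloor$ and $d=\lfloor m/(CK)\rfloor$. We choose $\alpha_0$ small, and then $C$ and $D$ large.

For $\theta\in[-1,1]^{K\times d}$, an example is $(Dj,x/\sqrt d)\in\mathbb R^{1+d}$. Here $j$ is uniform on $[K]$, and $x\in\{\pm1\}^d$ has independent coordinates with mean $\theta_j$. Write $p^\theta$ for the noised law. Lemma 8 gives the required resilience.

**Recovering $\theta$ from the output.** Consider the sets that, on each slab $\{|y_0-Dj|<D/2\}$, agree with a half-space in the last $d$ coordinates, and are empty elsewhere. This class has VC dimension at most $K(d+1)$. Let $f\in[-1,1]^{K\times d}$ minimise the discrepancy over this class between $p^f$ and the empirical measure of the output.

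Since $m\ge CKd$, the VC inequality and the assumed guarantee show that $p^f$ and $p^\theta$ have discrepancy $O(\alpha_0)$ with probability at least $0.89$. Let $\Gamma_j$ be the half-space discrepancy between their $j$th components in the last $d$ coordinates. For large $D$ we get $K^{-1}\sum_j\Gamma_j\lesssim\alpha_0$.

One-dimensional projections of these components have second moment at most $2$. Integrating the difference of distribution functions gives

$$\|f_j-\theta_j\|/\sqrt d\le\inf_{T>0}(2T\Gamma_j+4/T)\lesssim\sqrt{\Gamma_j}.$$

Hence $\|f-\theta\|^2\lesssim\alpha_0Kd$ with probability at least $0.89$, for every $\theta$. Now draw $\theta$ uniformly. Using $\langle f,\theta\rangle\ge-\|\theta\|_1$ on the failure event,

$$2\,\mathbb E\langle f,\theta\rangle\ge\big(0.89\cdot\tfrac23-0.11-O(\sqrt{\alpha_0})\big)Kd\ge Kd/3 .\tag{8}$$

**The privacy constraint.** Put $Z_i=\langle f_{j_i},x_i-\theta_{j_i}\rangle$. If cluster $j$ contains $N_j$ examples, then $\mathbb E[\theta_j\mid S]=\sum_{i:j_i=j}x_i/(N_j+2)$. Since $f$ and $\theta$ are independent given $S$, it follows that

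$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle f,\theta\rangle .$$

Let $Z_i'$ be the same statistic when the algorithm is run with $x_i$ resampled within its cluster. It has mean zero and variance at most $d$. Both statistics are bounded by $2d$ in absolute value. Applying privacy to their positive and negative parts gives

$$\mathbb EZ_i\le\sinh(\varepsilon)\sqrt d+4d\delta\le6\varepsilon\sqrt d .$$

With (8), this yields $N\ge K\sqrt d/(18\varepsilon)\gtrsim\sqrt{mn}/\varepsilon$. ∎

## D Proofs for private models

### D.1 Proof of Theorem 11

Put $\eta=a/(250\kappa^2)$, $\alpha=\kappa\eta$ and $m=\lceil2n\Lambda\rceil$. Then $\alpha\le1/10$, $r\alpha\ge\eta^2n/10\ge10$ and $m\alpha\ge10r\Lambda$. Apply Theorem 7 to the estimator supplied by Assumption 10. It uses $N\lesssim\sqrt\kappa\,\Lambda n\log(n/\delta)/\varepsilon$ examples, and $\Lambda\lesssim\log(\kappa/a)$.

Let $Y$ be the output and put $b=\lfloor41\alpha m\rfloor$. With probability at least $0.9$, $Y$ shares at least $m-b$ points with a sample $Z\sim\nu^{\otimes m}$.

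Put $\eta'=82\alpha$, so that $\eta\le\eta'\le1/2$ and $m\ge n(\eta')$. Let $A'$ be a permutation-invariant estimator that is $(m,\eta',\kappa\eta')$-resilient on $\mathcal P$. Search for a submultiset $V\subseteq Y$ of size $m-b$ such that

$$\mathrm{TV}(A'(V),A'(W))\le2\kappa\eta'\qquad\text{for all }W\subseteq V\text{ with }|W|\ge m-2b .$$

Return $\hat q=A'(V)$, or a fixed law if there is no such $V$. This is a function of $Y$, so it is private.

With probability at least $0.89$, the overlap holds and $Z$ satisfies the resilience event for $A'$. Since $2b\le\eta'm$, any $m-b$ common points of $Y$ and $Z$ then pass the test. Conversely, any $V$ that passes has a submultiset $W\subseteq Z$ of size at least $m-2b$. Therefore

$$\mathrm{TV}(\hat q,\nu)\le2\kappa\eta'+\kappa\eta'=246\kappa^2\eta\le a .\qquad∎$$

### D.2 Proof of Proposition 12

The empirical measure has expected error at most $\sqrt{K/n}$, and deletions move it by at most $\eta$. This proves the first claim.

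For the second, let $\nu$ be uniform on $z_1,\dots,z_K$, where the $z_j$ are independent and uniform on $[j,j+1)$. Let $H$ be the set of atoms of $\hat q$ with mass at least $1/(2K)$. If $\mathrm{TV}(\hat q,\nu)\le1/4$, at least half of the $z_j$ lie in $H$. Hence $\mathbb P(z_j\in H)\ge1/3$ for some $j$.

With probability at least $5/6$, this $z_j$ occurs at most $t=6N/K$ times in the data. Replace all its occurrences by $0$. The resulting output is independent of $z_j$, so $z_j\in H$ has probability zero for it. Iterating Definition 1 gives

$$\frac16\le\delta\,\frac{e^{t\varepsilon}-1}{e^\varepsilon-1}\le\frac\delta\varepsilon(e^{t\varepsilon}-1),$$

which rearranges to the claim. ∎

### D.3 Proof of Corollary 13

We verify Assumption 10 using the minimum distance estimator (Devroye and Lugosi, 2001, Chapter 6). Suppose that the empirical measure is within $\Delta$ of $\nu$ on the Yatracos class of a candidate family. The estimator then has total variation error at most three times that of the best candidate, plus $2\Delta$. For infinite families an arbitrarily small slack is added.

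**Part 1.** For $n\gtrsim v/\eta^2$, the VC inequality gives $\Delta\le\eta$ with probability at least $0.99$. Deletions increase $\Delta$ by at most $\eta$. Assumption 10 therefore holds with $\kappa=5$.

**Part 2.** We adapt the compression method of Ashtiani et al. (2020) to adversarial deletions. Let $n\ge CKd^2\eta^{-2}\log(Kd/\eta)$ with $C$ large, and put $D=4n^2d$. We may assume $\eta<1/19$, since we will take $\kappa=19$.

Fix an $\eta$-net in total variation of the Gaussians $\mathcal N(b,\Sigma)$ with $\|b\|\le D$ and $D^{-1}I\preceq\Sigma\preceq DI$. It can be chosen with logarithmic size $O(d^2\log(D/\eta))$.

Given a sample, form candidate components as follows. Choose $d+1$ affinely independent sample points, and push a net element forward by the affine map that sends the standard simplex to them. Candidate mixtures have at most $K$ such components, with weights that are multiples of $1/\lceil K/\eta\rceil$. Their number is $\exp(O(Kd^2\log n))$. The estimator is the minimum distance choice among them.

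Let $\xi_i$ be the $i$th example, whitened by the parameters of its own component. The $\xi_i$ are independent standard Gaussians. With probability at least $0.99$, the following all hold.

- Every $\|\xi_i\|\le n$, and the empirical component weights are within $\eta$ of the true weights in total variation.
- Every slab of width $1/n$ contains at most $M=O(d\log n)$ of the $\xi_i$. Such slabs have probability at most $1/n$ and VC dimension $O(d)$, so this follows from the relative VC inequality (Boucheron et al., 2005, Theorem 5.1).
- The empirical measure is within $\eta$ of $\nu$ on the Yatracos class of the candidates built from the full sample. Each such set depends on at most $2K(d+1)$ examples. Apply Hoeffding's inequality to the remaining examples, and take a union bound over indices, net elements and weights.

Now delete any $\eta n$ or fewer examples. Components left with at most $M$ examples originally had at most $KM+\eta n\le2\eta n$ in total. Their total weight is thus at most $3\eta$.

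For each other component, choose a simplex of largest volume among its surviving whitened examples. It is non-degenerate by the slab bound. Let $\xi_0$ be a vertex and $V$ the matrix of edges from $\xi_0$. By Cramer's rule and maximality, every survivor has the form $\xi_0+Vu$ with $\|u\|_\infty\le1$. The survivors therefore lie in a slab of width $2\sqrt d\,\sigma_{\min}(V)$. It follows that

$$\sigma_{\min}(V)\ge\frac1{2n\sqrt d},\qquad\|V\|\le2n\sqrt d .$$

In the coordinates of this simplex, the component is $\mathcal N(-V^{-1}\xi_0,V^{-1}V^{-\top})$, which lies in the range of the net.

Dropping the depleted components, approximating the others and rounding the weights gives a candidate within $5\eta$ of $\nu$. Every candidate of the subsample is a candidate of the full sample, so $\Delta\le2\eta$. The error is at most $19\eta$, simultaneously for all deletions. Assumption 10 holds with $\kappa=19$, and Theorem 11 completes the proof. ∎
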